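# Safe Output Regulation of Coupled Hyperbolic PDE-ODE Systems: A Short Proof from Boundary Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Krstic designed an observer-based safe regulator for a $2\times2$ hyperbolic PDE coupled with a strict-feedback linear ODE. This paper gives a simpler proof of their main theorem for the same controller and observer, with one misprinted sign in a kernel condition corrected. As in their work, we assume a classical solution, a regular barrier function, observable exogenous modes, known bounds on the initial data, and a Lipschitz condition on the nonlinear feedback term. We prove that: 1) a safely initialized output stays safe, and any other output becomes safe within a prescribed time after the transport delay; 2) the tracking error tends to zero; 3) the observer error decays exponentially; 4) all states are bounded. The proof rests on a Gronwall estimate that bounds the PDE state by its trace at one endpoint. It is applied to the plant at one end and to the observer error at the other, and it replaces the PDE target systems, the inverse backstepping transformations and the weighted Lyapunov functional. The reflection coefficient at the ODE boundary is allowed to vanish.

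## 1 Introduction

### 1.1 Output Regulation of Coupled Hyperbolic PDEs

Backstepping controllers and observers for $2\times2$ hyperbolic systems were developed in [2], and the coupling with an ODE was treated in [3]. Disturbance rejection and output regulation were addressed in [4], [5], and for nonlinear ODEs in [6]. The usual backstepping proof maps the whole state to a target system, analyzes that system, and inverts the map.

Another classical approach exchanges the roles of space and time and recovers the state from a boundary trace; see, for example, [7]. It underlies flatness-based control [9], whose relation to backstepping is explained in [10]. Two works are closest to our method. Strecker, Aamo and Cantoni [8, Lemma 4] bound the state of a PDE-ODE system by its trace at the ODE boundary. Mayer and Woittennek [11, Sec. IV] parametrize the state by the measured trace to obtain an observer canonical form. We borrow both ideas. Neither work treats the regulator considered here.

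### 1.2 Safe Control

Control barrier functions [12] express safety as the nonnegativity of a scalar function. For high relative degree, nonnegativity is propagated through a chain of first-order equations, as in nonovershooting control [13] and in [14]. Time-varying versions appear in [15].

Wang and Krstic [1] combined such a chain with PDE backstepping and an extended observer. Their Theorem 1 gives safe regulation by state feedback. Their main result, Theorem 2, gives it by output feedback. The later work [16] follows the same scheme for ODEs with input delay. We know of no proof of the two theorems other than that in [1].

### 1.3 Main Contributions

1) We reprove both theorems of [1] under their hypotheses, including the existence of a classical solution. No lemma of [1] is invoked, and the existence of the kernels is proved as well.

2) The proof in [1] uses eight two-variable kernels, two Volterra transformations and their inverses, two auxiliary transport equations, and a weighted Lyapunov functional. Ours uses four of these kernels and inverts no integral operator:

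- a) For the plant, a scalar identity for the barrier chain yields safety, tracking and a bounded trace at $x=0$. The trace estimate then bounds the state.
- b) For the observer, the same estimate at $x=1$ expresses the error through its own trace, which turns out to be a delayed output of a stable ODE. An elementary energy inequality covers the initial transient.

3) The hypothesis $p\ne0$ of [1] is needed only for kernels that we discard, so it can be dropped.

The design is that of [1]. So are the predictor variable $\eta$ [1, Appendix B], the barrier-chain argument, and the decaying margin that dominates the estimation error. Appendix A checks that our formulas give the same controller and observer, and records the sign correction.

### 1.4 Notation

- $|\cdot|$ is the Euclidean norm or the induced matrix norm. The $L^2(0,1)$ and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.
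- $u[t]=u(\cdot,t)$, and $(a;b)$ denotes $a$ stacked above $b$.
- $c$ is a positive constant, independent of time and of the solution, whose value may change.

## 2 Problem Formulation

### 2.1 Plant

Put $u=(z;w)$ and
$$\mathcal Lu=u_t+Qu_x-Du,\qquad Q=\begin{pmatrix}q_1&0\\0&-q_2\end{pmatrix},\quad D=\begin{pmatrix}0&d_1\\d_2&0\end{pmatrix}.$$
For $x\in[0,1]$ and $t\ge t_0$, the plant is
$$\dot Y=AY+Bw(0,t)+G_1d,\tag{1}$$
$$\mathcal Lu=(G_2(x);G_3(x))\,d,\tag{2}$$
$$z(0,t)=pw(0,t)+CY+G_4d,\tag{3}$$
$$w(1,t)=qz(1,t)+G_5d+U.\tag{4}$$
Here $Y\in\mathbb R^n$, $U$ is the input and $d$ is a vector disturbance. The speeds $q_1,q_2$ are positive, and $G_2,G_3$ are continuous. The matrix $A$ has $a_{i,i+1}=1$ and $a_{ij}=0$ for $j>i+1$, and $B=(0;\dots;0;b)$ with $b>0$. All other coefficients are arbitrary. We set
$$\tau=1/q_2,\qquad \bar t_0=t_0+\tau,\qquad T=\max\{1/q_1,1/q_2\}.$$
As in [1], solutions are assumed to be classical. By this we mean of class $C^1$ for $x\in[0,1]$, $t\ge t_0$.

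### 2.2 Exogenous signal model

The reference and the disturbance are $r=P_rv=\bar P_rv_r$ and $d=P_dv=\bar P_dv_d$, where $v=(v_r;v_d)$ solves $\dot v=Sv$ with $S=\operatorname{diag}(S_r,S_d)$. The matrix $S$ is diagonalizable with spectrum on the imaginary axis, so $\mathrm e^{St}$ is bounded for $t\in\mathbb R$.

### 2.3 Control objective

Let $C_1=(1,0,\dots,0)$. The signals $y_1=C_1Y$, $z(1,t)$ and $r$ are measured. The goal is to drive $e=y_1-r$ to zero while enforcing $h(e(t),t)\ge0$.

**Assumption 1.** The function $h$ is $C^n$ on $\mathbb R\times[t_0,\infty)$, and its partial derivatives of orders $1,\dots,n$ are bounded. The derivative $\vartheta=\partial h/\partial e$ satisfies $\inf|\vartheta|>0$. Moreover, $h(e(t),t)\to0$ implies $e(t)\to0$.

By continuity, $\vartheta$ has a constant sign $s_\vartheta\in\{1,-1\}$.

## 3 Nominal Safe Control Design

We merge the ODE states into $X=(Y;v)$. Then $\dot X=\mathcal AX+\mathcal Bw(0,t)$ and $e=EX$, where
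$$\mathcal A=\begin{pmatrix}A&G_1P_d\\0&S\end{pmatrix},\qquad \mathcal B=(B;0),\qquad E=(C_1,-P_r).$$
We also write $\mathcal C=(C,G_4P_d)$ and $\mathcal G_j=(0,G_jP_d)$ for $j=2,3,5$.

The rows $C_1A^i$, $0\le i<n$, form a unit lower triangular matrix. Hence $(A,C_1)$ is observable, and $E\mathcal A^i\mathcal B=C_1A^iB$ equals $0$ for $i<n-1$ and $b$ for $i=n-1$. Therefore
$$e^{(i)}=E\mathcal A^iX\quad(0\le i<n),\qquad e^{(n)}=E\mathcal A^nX+bw(0,t).\tag{5}$$

### 3.1 Estimate from a boundary trace

The following estimate is classical; compare [8, Eq. (32)]. It involves no boundary condition.

**Lemma 1.** *For every $C^1$ function $u:[0,1]\times[t_0,\infty)\to\mathbb R^2$, every $x_0\in\{0,1\}$ and every $t\ge t_0+T$,*
$$\|u[t]\|_\infty\le c\max_{|s-t|\le T}\big(|u(x_0,s)|+\|(\mathcal Lu)[s]\|_\infty\big).\tag{6}$$

*Proof.* For $\rho\in[0,1]$, let $M(\rho)$ be the maximum of $|u_j(x,s)|$ over $j=1,2$, $|x-x_0|=\rho$ and $|s-t|\le(1-\rho)T$. These segments fill a triangle containing $[0,1]\times\{t\}$.

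Along the $j$th characteristic we have $du_j/dx=(Du+\mathcal Lu)_j/Q_{jj}$ and $|ds/dx|\le T$. A characteristic followed from a point of the triangle toward $x_0$ therefore stays in the triangle. Integrating along it gives
$$M(\rho)\le M(0)+T\max_{|s-t|\le T}\|(\mathcal Lu)[s]\|_\infty+T|D|\int_0^\rho M(\rho')\,d\rho'.$$
Gronwall's inequality yields (6). $\square$

### 3.2 Prediction of the tracking error

Let the scalar functions $\Psi,\Phi$ on $0\le y\le x\le1$ and the row $\ell(x)=(\lambda(x),\bar\lambda(x))$, partitioned like $X$, solve
$$\begin{aligned}
&q_2\Psi_x-q_1\Psi_y=d_2\Phi,\qquad (q_1+q_2)\Psi(x,x)=-d_2,\\
&q_2\Phi_x+q_2\Phi_y=d_1\Psi,\qquad q_2\Phi(x,0)=q_1p\Psi(x,0)+\ell\mathcal B,\\
&q_2\ell'=\ell\mathcal A+q_1\Psi(x,0)\mathcal C-\mathcal G_3(x)+\int_0^x\big(\Psi\mathcal G_2(y)+\Phi\mathcal G_3(y)\big)dy,\\
&\ell(0)=-E\mathcal A^n/b.
\end{aligned}\tag{7}$$
There is a unique $C^1$ solution (Appendix B). Define
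$$\eta(x,t)=w(x,t)-\int_0^x\big(\Psi(x,y)z(y,t)+\Phi(x,y)w(y,t)\big)dy-\ell(x)X(t).\tag{8}$$

**Lemma 2.** *Every classical solution of (1)–(3) satisfies*
$$e^{(n)}(t+x/q_2)=b\,\eta(x,t),\qquad x\in[0,1],\ t\ge t_0.\tag{9}$$

*Proof.* Differentiate (8), insert (1)–(3), and integrate by parts in $y$:
$$\begin{aligned}
\eta_t-q_2\eta_x={}&\big[d_2+(q_1+q_2)\Psi(x,x)\big]z(x,t)+\big[q_2\Phi(x,0)-q_1p\Psi(x,0)-\ell\mathcal B\big]w(0,t)\\
&+\int_0^x\Big(\big[q_2\Psi_x-q_1\Psi_y-d_2\Phi\big]z+\big[q_2\Phi_x+q_2\Phi_y-d_1\Psi\big]w\Big)dy\\
&+\Big[q_2\ell'-\ell\mathcal A-q_1\Psi(x,0)\mathcal C+\mathcal G_3-\int_0^x(\Psi\mathcal G_2+\Phi\mathcal G_3)\,dy\Big]X.
\end{aligned}$$
Every bracket vanishes by (7). Thus $\eta(x,t)=\eta(0,t+x/q_2)$, and $b\eta(0,\cdot)=e^{(n)}$ by (5). $\square$

For $0\le a\le\tau$ and $0\le i<n$, Taylor's formula now gives
$$e^{(i)}(t+a)=\sum_{j=i}^{n-1}\frac{a^{j-i}}{(j-i)!}E\mathcal A^jX(t)+b\int_0^a\frac{(a-s)^{n-1-i}}{(n-1-i)!}\,\eta(q_2s,t)\,ds.\tag{10}$$
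The right-hand side is a linear functional of the present state $(X(t),u[t])$. For $a=\tau$ we denote it by $\wp_i(X,u)$.

### 3.3 Barrier chain and safe design parameters

By (10), the initial state determines $e,\dots,e^{(n-1)}$ on $[t_0,\bar t_0]$.

**Definition 1.** The initial state is *safe* if $h(e(t),t)\ge0$ on $[t_0,\bar t_0]$ and $h(e(\bar t_0),\bar t_0)>0$.

Fix $t_a,\epsilon>0$ and a lower bound $\underline h\le h(e(\bar t_0),\bar t_0)$. If $h(e(\bar t_0),\bar t_0)>0$, put $\sigma\equiv0$. Otherwise let $\sigma$ be the smooth function
$$\sigma(t)=\begin{cases}(\epsilon-\underline h)\exp\big(t_a^{-2}-(t-\bar t_0-t_a)^{-2}\big),&t<\bar t_0+t_a,\\0,&t\ge\bar t_0+t_a.\end{cases}\tag{11}$$
Along a solution, define
$$h_1(t)=h(e(t),t)+\sigma(t),\qquad h_{i+1}=\dot h_i+k_ih_i\quad(1\le i\le n).\tag{12}$$
The chain rule and induction give
$$h_{i+1}=\vartheta(e,t)\,e^{(i)}+f_i(e,\dots,e^{(i-1)},t),\qquad1\le i\le n.\tag{13}$$
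Here $f_i$ is a polynomial in $h_1$, in $\dot e,\dots,e^{(i-1)}$, and in the partial derivatives of $h+\sigma$ of orders $1,\dots,i$.

By construction, $h_1(\bar t_0)>0$. The gains are chosen successively so that
$$k_i>\max\{0,-\dot h_i(\bar t_0)/h_i(\bar t_0)\}\quad(1\le i<n),\qquad k_n>0.\tag{14}$$
The bound on $k_i$ is determined by the initial state, $\sigma$ and $k_1,\dots,k_{i-1}$. Each choice with $i<n$ makes $h_{i+1}(\bar t_0)$ positive. Hence $h_i(\bar t_0)>0$ for $1\le i\le n$.

### 3.4 Result of the state-feedback safe control

Let
$$g(X,u,t)=-\frac{f_n(\wp_0,\dots,\wp_{n-1},t+\tau)}{b\,\vartheta(\wp_0,t+\tau)},\qquad\wp_i=\wp_i(X,u).\tag{15}$$
The nominal feedback is $U^*(t)=-qz(1,t)+\mathcal F(X(t),u[t],t)$, where
$$\mathcal F(X,u,t)=\int_0^1\big(\Psi(1,y)z+\Phi(1,y)w\big)dy+(\ell(1)-\mathcal G_5)X+g(X,u,t).\tag{16}$$
We allow a one-sided deviation from $U^*$, so that one argument serves both state and output feedback. The case $U=U^*$ is [1, Theorem 1].

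**Theorem 1.** *Let Assumption 1 and (14) hold. Consider a classical solution of (1)–(4) for which $\delta=U-U^*$ satisfies $s_\vartheta\delta(t)\ge0$ for $t\ge t_0$ and $\delta(t)\to0$. Then:*

*1) $e(t)\to0$, and $|X(t)|+\|u[t]\|_\infty$ is bounded.*

*2) The inequality $h(e(t),t)\ge0$ holds*

- *a) for all $t\ge t_0$, if the initial state is safe;*
- *b) for all $t\ge\bar t_0$, if $h(e(\bar t_0),\bar t_0)>0$;*
- *c) for all $t\ge\bar t_0+t_a$, if $h(e(\bar t_0),\bar t_0)\le0$.*

*Proof.* By (4), (8) and (16), $\eta(1,t)=\delta(t)+g$. Lemma 2 therefore gives $e^{(n)}(t+\tau)=b(\delta(t)+g)$. Insert this in (13) with $i=n$ at time $t+\tau$. By (10) and (15), the term containing $g$ cancels $f_n$. This leaves
$$h_{n+1}(t)=b\,\vartheta(e(t),t)\,\delta(t-\tau),\qquad t\ge\bar t_0.\tag{17}$$
So $h_{n+1}$ is nonnegative on $[\bar t_0,\infty)$ and tends to zero. The formula
$$h_i(t)=\mathrm e^{-k_i(t-\bar t_0)}h_i(\bar t_0)+\int_{\bar t_0}^t\mathrm e^{-k_i(t-s)}h_{i+1}(s)\,ds$$
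passes both properties to $h_n,\dots,h_1$ in turn. Since $h(e(t),t)=h_1(t)$ wherever $\sigma(t)=0$, we obtain b) and c), and Assumption 1 gives $e(t)\to0$. Property a) follows from b) and Definition 1.

It remains to prove boundedness. The functions $e,h_1,\dots,h_{n+1}$ are continuous and convergent, hence bounded. By Assumption 1, the relation $e^{(i)}=(h_{i+1}-f_i)/\vartheta$ bounds $\dot e,\dots,e^{(n)}$ successively.

Since $v$ is bounded and the rows $C_1A^i$, $0\le i<n$, are independent, (5) bounds first $Y$ and then $w(0,\cdot)$. Now (3) bounds $z(0,\cdot)$, and (2) bounds $\mathcal Lu$. Lemma 1 with $x_0=0$ bounds $u$ for $t\ge t_0+T$. For earlier times, $u$ is bounded by continuity. $\square$

## 4 Unmeasured States and Unknown Disturbances

### 4.1 Extended observer design

Write $\bar G_j=G_j\bar P_d$ and $\bar G=(\bar G_2;\bar G_3)$. A hat marks an estimate, and a tilde marks the true value minus its estimate. The observer is
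$$\begin{aligned}
&\dot{\hat v}_r=S_r\hat v_r+L_r(r-\bar P_r\hat v_r),\qquad\dot{\hat v}_d=S_d\hat v_d+L_d\tilde z(1,t),\\
&\dot{\hat Y}=A\hat Y+B\hat w(0,t)+\bar G_1\hat v_d+L_y(y_1-C_1\hat Y)+L_0\tilde z(1,t),\\
&\mathcal L\hat u=\bar G(x)\hat v_d+L(x)\tilde z(1,t),\\
&\hat z(0,t)=p\hat w(0,t)+C\hat Y+\bar G_4\hat v_d,\qquad\hat w(1,t)=qz(1,t)+U+\bar G_5\hat v_d.
\end{aligned}\tag{18}$$
Choose $L_y$ so that $A_o=A-L_yC_1$ is Hurwitz. The other gains are built in two steps.

#### 4.1.1 The error system without disturbances

Let $K=(K^{11};K^{21})$ on $0\le x\le y\le1$ and $K_0(y)\in\mathbb R^n$ be the unique $C^1$ solution (Appendix B) of
$$\begin{aligned}
&QK_x+q_1K_y=DK,\qquad(q_1+q_2)K^{21}(x,x)=-d_2,\\
&(1,-p)K(0,y)=CK_0(y),\\
&q_1K_0'(y)=A_oK_0(y)+BK^{21}(0,y),\qquad K_0(0)=0.
\end{aligned}\tag{19}$$
The observer error will be reduced to the following system for $\omega=(\omega_1;\omega_2)$ and $W\in\mathbb R^n$, in which $m(t)$ denotes the trace $\omega_1(1,t)$:
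$$\begin{aligned}
&\mathcal L\omega=q_1K(x,1)m,&&\omega(1,t)=(m;0),\\
&\dot W=A_oW+B\omega_2(0,t)+q_1K_0(1)m,\qquad&&(1,-p)\,\omega(0,t)=CW.
\end{aligned}\tag{20}$$

**Lemma 3.** *Let $\mu>0$ be such that $A_o+\mu I$ is Hurwitz. For a classical solution of (20), put $\Theta(t)=\|\omega[t]\|+|W(t)|$. Then $\|\omega[t]\|_\infty\to0$, and*
$$\Theta(t)\le c\,\Theta(t_0)\mathrm e^{-\mu(t-t_0)},\qquad\int_{t_0}^\infty\mathrm e^{\mu(s-t_0)}|m(s)|\,ds\le c\,\Theta(t_0).\tag{21}$$

*Proof.* We first express $\omega$ through its trace. Put $\alpha(x,t)=m(t+(1-x)/q_1)$ and
$$\omega^\sharp(x,t)=(\alpha(x,t);0)-\int_x^1K(x,y)\alpha(y,t)\,dy.\tag{22}$$
Since $\alpha_t=-q_1\alpha_x$, one integration by parts gives
$$\mathcal L\omega^\sharp=q_1K(x,1)m+\big[(Q-q_1I)K(x,x)-(0;d_2)\big]\alpha-\int_x^1\big[QK_x+q_1K_y-DK\big]\alpha\,dy.$$
Both brackets vanish by (19). Thus $\mathcal L(\omega-\omega^\sharp)=0$, and $\omega-\omega^\sharp$ vanishes at $x=1$. Lemma 1 with $x_0=1$ shows that $\omega=\omega^\sharp$ for $t\ge t_0+T$.

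For these times, set $\xi(t)=W(t)+\int_0^1K_0(y)\alpha(y,t)\,dy$. By (19) and (22), the boundary condition at $x=0$ becomes $\alpha(0,t)=C\xi(t)$. Also $\omega_2(0,t)=-\int_0^1K^{21}(0,y)\alpha\,dy$, so
$$\dot\xi=A_oW+\int_0^1\big(q_1K_0'(y)-BK^{21}(0,y)\big)\alpha\,dy=A_o\xi.$$
Consequently $\alpha(x,t)=C\xi(t-x/q_1)$ for $t\ge t_0+2T$. Pick $\mu'>\mu$ with $A_o+\mu'I$ Hurwitz. From (22) and the definition of $\xi$,
$$\|\omega[t]\|_\infty+|W(t)|\le c\,|\xi(t_0+T)|\,\mathrm e^{-\mu'(t-t_0)},\qquad t\ge t_0+2T.\tag{23}$$

For the initial interval, let $J=\|\omega_1\|^2+\kappa\|\omega_2\|^2+|W|^2$ with $\kappa=(2q_1p^2+1)/q_2$. Use (20), the bound $\omega_1(0,t)^2\le2p^2\omega_2(0,t)^2+2|CW|^2$, and Young's inequality:
$$\dot J\le-q_1m^2-\omega_2(0,t)^2+c\sqrt J\big(\sqrt J+|m|+|\omega_2(0,t)|\big)\le cJ-\tfrac{q_1}2m^2.$$
Hence $\Theta(t)^2+\int_{t_0}^tm^2\,ds\le c\,\Theta(t_0)^2$ for $t\le t_0+2T$. In particular, $|\xi(t_0+T)|\le c\,\Theta(t_0)$. These bounds and (23) prove the lemma, because $|m(t)|\le\|\omega[t]\|_\infty$. $\square$

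#### 4.1.2 The observer gains

We separate the disturbance error by a Sylvester equation, a standard device in observer design [17], [5], [1]. We seek $\Pi(x)\in\mathbb R^{2\times n_d}$, $\Pi_0\in\mathbb R^{n\times n_d}$ and $\Gamma\in\mathbb R^{1\times n_d}$, where $n_d=\dim v_d$, such that
$$\begin{aligned}
&\Pi S_d+Q\Pi'-D\Pi=q_1K(x,1)\Gamma+\bar G,\qquad\Pi(1)=(\Gamma;\bar G_5),\\
&\Pi_0S_d=A_o\Pi_0+B(0,1)\Pi(0)+q_1K_0(1)\Gamma+\bar G_1,\\
&(1,-p)\Pi(0)=C\Pi_0+\bar G_4.
\end{aligned}\tag{24}$$

This problem has exactly one solution. Indeed, the first line is a linear ODE that determines $\Pi$ from $\Gamma$. The other two lines then form a square linear system for $(\Pi_0,\Gamma)$, so it suffices to prove uniqueness. If all $\bar G_j$ vanish, the columns of $(\Pi;\Pi_0)\mathrm e^{S_dt}$ solve (20) and tend to zero by Lemma 3. Since $\mathrm e^{-S_dt}$ is bounded, $\Pi$, $\Pi_0$ and $\Gamma$ are zero.

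**Assumption 2.** The pair $(S_r,\bar P_r)$ is observable, and $\Gamma\psi\ne0$ for every eigenvector $\psi$ of $S_d$.

By the Popov–Belevitch–Hautus test, $(S_d,\Gamma)$ is then observable. Choose $L_r,L_d$ so that $A_r=S_r-L_r\bar P_r$ and $A_d=S_d-L_d\Gamma$ are Hurwitz, and set
$$L(x)=\Pi(x)L_d-q_1K(x,1),\qquad L_0=\Pi_0L_d-q_1K_0(1).\tag{25}$$

### 4.2 Result of the extended observer

Let $\tilde\Omega_e=(\|\tilde z\|^2+\|\tilde w\|^2+|\tilde Y|^2+|\tilde v|^2)^{1/2}$.

**Lemma 4.** *Let $\sigma_r>0$ be such that $A_o+\sigma_rI$, $A_r+\sigma_rI$ and $A_d+\sigma_rI$ are Hurwitz. There is a constant $\Upsilon_2$ such that every classical solution of (1)–(4), (18), (25), with any input, satisfies $\|\tilde u[t]\|_\infty\to0$ and*
$$\tilde\Omega_e(t)\le\Upsilon_2\,\tilde\Omega_e(t_0)\,\mathrm e^{-\sigma_r(t-t_0)},\qquad t\ge t_0.\tag{26}$$

*Proof.* Put
$$\omega=\tilde u-\Pi\tilde v_d,\qquad W=\tilde Y-\Pi_0\tilde v_d,\qquad m=\tilde z(1,t)-\Gamma\tilde v_d.$$
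Subtract (18) from the plant and the signal model. This gives
$$\dot{\tilde v}_r=A_r\tilde v_r,\qquad\dot{\tilde v}_d=S_d\tilde v_d-L_d\tilde z(1,t)=A_d\tilde v_d-L_dm,$$
and, by (24) and (25),
$$\begin{aligned}
\mathcal L\omega&=(\Pi L_d-L)\tilde z(1,t)-q_1K(x,1)\Gamma\tilde v_d=q_1K(x,1)m,\\
\dot W-A_oW-B\omega_2(0,t)&=(\Pi_0L_d-L_0)\tilde z(1,t)-q_1K_0(1)\Gamma\tilde v_d=q_1K_0(1)m.
\end{aligned}$$
The boundary conditions in (24) cancel the terms $\bar G_4\tilde v_d$ and $\bar G_5\tilde v_d$. So $(\omega,W)$ solves (20), with $\Theta(t_0)\le c\,\tilde\Omega_e(t_0)$.

Apply Lemma 3 with $\mu=\sigma_r$. Variation of constants gives
$$|\tilde v(t)|\le c\,\mathrm e^{-\sigma_r(t-t_0)}\Big(|\tilde v(t_0)|+\int_{t_0}^\infty\mathrm e^{\sigma_r(s-t_0)}|m|\,ds\Big)\le c\,\tilde\Omega_e(t_0)\mathrm e^{-\sigma_r(t-t_0)}.$$
Both claims now follow from $\tilde u=\omega+\Pi\tilde v_d$ and $\tilde Y=W+\Pi_0\tilde v_d$. $\square$

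### 4.3 Output-feedback safe control

The last two assumptions correspond to Assumptions 5–8 of [1].

**Assumption 3.** The initial values of $(X,u)$ and $(\hat X,\hat u)$ lie in a known bounded set. The sign of $h(e(\bar t_0),\bar t_0)$ is known.

This supplies a known constant $\overline\Omega\ge\tilde\Omega_e(t_0)$. In [1], $\underline h$ and the gains $k_i$ are selected by the worst case over the known set. That set contains the true initial state, so this selection satisfies the requirements of Sec. 3.3.

**Assumption 4.** There is $\xi_e>0$ such that, for all $t\ge t_0$,
$$|g(X,u,t)-g(\hat X,\hat u,t)|\le\xi_e\big(|\tilde Y|+|\tilde v|+\|\tilde z\|+\|\tilde w\|\big).$$

Let $\Upsilon_2,\sigma_r$ be any positive constants for which (26) holds. They exist by Lemma 4. The controller is
$$U=-qz(1,t)+\mathcal F(\hat X(t),\hat u[t],t)+s_\vartheta M_c\,\mathrm e^{-\sigma_r(t-t_0)},\tag{27}$$
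where $M_c=4M_0\Upsilon_2\overline\Omega$ and
$$M_0=\max\big\{\|\Psi(1,\cdot)\|,\ \|\Phi(1,\cdot)\|,\ |\lambda(1)|,\ |G_5P_d-\bar\lambda(1)|,\ \xi_e\big\}.$$
The next statement is [1, Theorem 2], with $p=0$ now allowed.

**Theorem 2.** *Let Assumptions 1–4 and (14) hold, with the observer gains of Sec. 4.1. Every classical solution of the closed loop (1)–(4), (18), (27) has Properties 1) and 2a)–c) of Theorem 1. In addition, $|\hat X(t)|+\|\hat u[t]\|_\infty+|U(t)|$ is bounded.*

*Proof.* By (16), Assumption 4, the Cauchy–Schwarz inequality and (26),
$$\begin{aligned}|\mathcal F(\hat X,\hat u,t)-\mathcal F(X,u,t)|&\le2M_0\big(|\tilde Y|+|\tilde v|+\|\tilde z\|+\|\tilde w\|\big)\\&\le4M_0\tilde\Omega_e(t)\le M_c\,\mathrm e^{-\sigma_r(t-t_0)}.\end{aligned}$$
Hence $0\le s_\vartheta(U-U^*)\le2M_c\,\mathrm e^{-\sigma_r(t-t_0)}$, and Theorem 1 applies. The estimates are bounded because the states are bounded and the errors tend to zero by Lemma 4. Finally, (4) bounds $U$. $\square$

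## 5 Conclusion

Under the hypotheses of [1], the guarantees of its safe regulator follow from the scalar identity (17), the representation (22), and the trace estimate applied once at each endpoint. The argument needs half of the two-variable kernels and no inverse transformation, and it covers $p=0$. As in [1], the existence of a classical closed-loop solution is a hypothesis and is not proved here.

## Appendix

### A Agreement with the design of Wang and Krstic

This appendix only identifies the two designs for $p\neq0$. It is not used in the proofs above. Kernels are understood as the solutions of their defining equations.

#### A.1 The controller

The recursions for $\varrho_{i,j}$ and $\lambda_i$ in [1, Sec. 3.1] spell out $E\mathcal A^i=(E\mathcal A^{i-1})\mathcal A$, with $E\mathcal A^i=(C_1A^i,\,-\lambda_i-P_rS^i)$. Thus the vector $Z$ of [1] is $(EX;\dots;E\mathcal A^{n-1}X)$, and the conditions on $\Psi,\Phi,\lambda,\bar\lambda$ in [1, Appendix C] are (7).

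The predictor of [1, Appendix B], written in components, is (10). The function $f$ of [1] is $f_n/b$. So $U^*$ and (27) are the two control laws of [1].

#### A.2 The observer

In [1, Sec. 4.1], $K$ and $K_0$ are the first columns of matrices $\mathbf K=(K^{ij})$ and $\mathbf R=(K_0,K_1)$ satisfying
$$\begin{aligned}
&Q\mathbf K_x+\mathbf K_yQ=D\mathbf K,\qquad Q\mathbf K(x,x)-\mathbf K(x,x)Q=D,\qquad(1,-p)\mathbf K(0,y)=C\mathbf R(y),\\
&\mathbf R'Q=A_o\mathbf R+B(0,1)\mathbf K(0,\cdot),\qquad\mathbf R(0)Q=-B(0,1).
\end{aligned}$$
One of these conditions is printed in [1] as $K^{11}(0,y)=pK^{21}(0,y)-CK_0(y)$. We read the minus sign as a misprint for a plus sign. The printed sign would add the term $-2C\int_0^1K_0\tilde\alpha\,dy$ to the transformed boundary condition that [1] states and uses.

Let $(\mathcal Ta)(x)=a(x)-\int_x^1\mathbf K(x,y)a(y)\,dy$ and $\mathcal Ra=\int_0^1\mathbf Ra\,dy$. For $a\in C^1$, the conditions above and integration by parts give
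$$\begin{aligned}
Q(\mathcal Ta)'-D\mathcal Ta&=\mathcal T(Qa')+\mathbf K(x,1)Qa(1),\\
\mathcal R(Qa')&=\mathbf R(1)Qa(1)-A_o\mathcal Ra+B(0,1)(\mathcal Ta)(0),\\
(1,-p)(\mathcal Ta)(0)&=(1,-p)a(0)-C\mathcal Ra.
\end{aligned}\tag{A.1}$$
The quantities $F=(\bar K_2;\bar K_1)$, $\bar K_0$, $a=(\Lambda;\Lambda_1)$ and $\bar\Lambda$ are defined in [1] by
$$\begin{aligned}
&\mathcal TF=\bar G+q_2\mathbf K(x,1)(0;\bar G_5),\qquad\bar K_0=\mathcal RF+\bar G_1+q_2K_1(1)\bar G_5,\\
&Qa'+aS_d=F,\qquad\bar\Lambda S_d=A_o\bar\Lambda+\bar K_0,\\
&\Lambda_1(1)=\bar G_5,\qquad(1,-p)a(0)=C\bar\Lambda+\bar G_4.
\end{aligned}\tag{A.2}$$
Insert $Qa'=F-aS_d$ and $Qa(1)=(q_1\Lambda(1);-q_2\bar G_5)$ in (A.1), and use (A.2). The three lines of (A.1) become the three lines of (24) for
$$\Pi=\mathcal Ta,\qquad\Pi_0=\bar\Lambda-\mathcal Ra,\qquad\Gamma=\Lambda(1).$$
The gains of [1] are $(L_1;L_2)=(\mathcal Ta)L_d-q_1K(x,1)$ and $L_0=(\bar\Lambda-\mathcal Ra)L_d-q_1K_0(1)$. These are (25).

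Finally, if $S_d\psi=\nu\psi$, integration of (A.2) gives $\Gamma\psi=N(\nu)\psi$, where
$$\begin{aligned}N(\nu)={}&\mathrm e^{-\nu/q_1}\Big(C(\nu I-A_o)^{-1}\bar K_0+\bar G_4+p\,\mathrm e^{-\nu/q_2}\bar G_5+\frac p{q_2}\int_0^1\mathrm e^{-\nu y/q_2}\bar K_1\,dy\Big)\\&+\frac1{q_1}\int_0^1\mathrm e^{-\nu(1-y)/q_1}\bar K_2\,dy.\end{aligned}$$
This is the function $\tilde N(\nu)\bar P_d$ of [1]. So our condition on $\Gamma$ is Assumption 4 of [1], read for every eigenvector. It also follows from the requirement in [1] that $S_d-L_d\Lambda(1)$ be Hurwitz.

### B Existence of the kernels

Well-posedness of such kernel systems is known [2], [3]. We include a proof by successive approximations that is valid for every $p$ and for arbitrary $A,B,C,\lambda(0)$.

The equations for $(\lambda,\Psi,\Phi)$ in (7) do not involve $\bar\lambda$. With $x_*=(q_1x+q_2y)/(q_1+q_2)$, integration along characteristics turns them into
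$$\begin{aligned}
\lambda(x)&=\lambda(0)+\frac1{q_2}\int_0^x\big(\lambda(s)A+q_1\Psi(s,0)C\big)ds,\\
\Psi(x,y)&=-\frac{d_2}{q_1+q_2}+\frac{d_2}{q_2}\int_{x_*}^x\Phi\Big(s,\,y+\frac{q_1}{q_2}(x-s)\Big)ds,\\
q_2\Phi(x,y)&=\lambda(x-y)B+q_1p\Psi(x-y,0)+d_1\int_{x-y}^x\Psi(s,s-x+y)\,ds.
\end{aligned}$$
Eliminating $\Phi$ gives a linear equation $\phi=\phi_0+\mathcal V\phi$ for $\phi=(\lambda,\Psi)$, with $\phi_0$ constant. Write $[\phi](x)=\max_{0\le y\le s\le x}(|\lambda(s)|+|\Psi(s,y)|)$. Then
$$[\mathcal V\phi](x)\le c\int_0^x[\phi](s)\,ds.$$
Gronwall's inequality gives uniqueness. Moreover, $\mathcal V^j\phi_0$ is a polynomial of degree at most $2j$, bounded by $c^{j+1}/j!$.

Markov's inequality [18] states that a real polynomial $P$ of degree at most $k$ on an interval $I$ satisfies $\max_I|P'|\le2k^2|I|^{-1}\max_I|P|$. Each point of the triangle is an endpoint of two segments in the triangle, parallel to two different sides and one third as long as those sides. Hence the gradient of $\mathcal V^j\phi_0$ is $O(j^2c^j/j!)$. The series $\sum_j\mathcal V^j\phi_0$ therefore converges in $C^1$ to a solution. The remaining block $\bar\lambda$ solves a linear ODE with continuous forcing.

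For (19), put $\Phi(x,y)=K^{11}(y,x)$, $\Psi(x,y)=K^{21}(y,x)$ and $\lambda=K_0^T$. This gives the system just solved, with $(q_1,q_2,p,A,B,C,\lambda(0))$ replaced by $(q_2,\,q_1,\,pq_1/q_2,\,A_o^T,\,q_1C^T,\,B^T/q_2,\,0)$.
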